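# Counting more factors than observations with the convergent Indian buffet process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior distribution of the number of factors under the convergent Indian buffet process (CIBP) prior, with $n$ observations, $n^b$ variables and about $n^a$ factors, where $a>1$. The rank of the data matrix is then far below the number of factors. We show that the posterior still finds the exact number once $b$ is large enough. For $1<a<2$ we determine the critical exponent for all values of the hyperparameters. It has four regimes, and for some exponents the factors can be counted although they cannot all be recovered. For larger $a$ we determine the critical exponent when the prior puts enough mass on rare features.

## 1 Introduction

In this paper, we determine how many variables a sparse factor model needs in order to reveal the exact number of its factors, when that number exceeds the sample size. We work with the CIBP of Ohn [14]. This variant of the Indian buffet process (IBP) [10] is a Poisson mixture of beta–Bernoulli models (see also [7]), so its number of features stays finite as the dimension grows. Ohn supported it with a simulation in which the dimension increases, the sample size is fixed and the posterior stays near the true number of factors. This raises the question of how far variables can substitute for observations.

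The existing theory concerns fewer factors than observations. Methods based on sample eigenvalues [2, 17] cannot return more than $n$ factors. Posterior consistency was proved for other sparse priors in [6, 15, 16], and the conditions of [16], for example, allow $o(\sqrt n)$ factors.

With variables regarded as samples, our model is an overcomplete independent component model. For such models, identifiability [21] and recovery from higher cumulants [1, 5, 9] have been studied. Exact counting is a different problem. It depends on the few weakest factors, whose cumulants are polynomially smaller than the others and can lie below the approximation error of the tensor power method in [1]. Nor does it require every factor to be recovered, as we will see.

We find the threshold for exact counting. Above it, the posterior concentrates on the true number. Below it, one factor can be hidden by moving the others slightly, and no estimator is consistent.

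### 1.1 Model and prior

Fix $\alpha>0$, $\kappa\ge0$ and $\tau>0$. The spike and slab CIBP factor model of [14] is
$$
\begin{gathered}
K\sim\mathrm{Poisson}(\gamma),\qquad \theta_k\sim\mathrm{Beta}(\alpha,\kappa+1),\qquad \xi_{jk}\mid\theta_k\sim\mathrm{Bernoulli}(\theta_k),\\
\beta_{jk}\mid\xi_{jk}\sim N(0,\tau\xi_{jk}),\qquad Y_{ij}=\sum_{k=1}^K\beta_{jk}Z_{ik}+\sigma\epsilon_{ij},
\end{gathered}
$$
for $i\in[n]$ and $j\in[p]$. The $Z_{ik}$ and $\epsilon_{ij}$ are independent standard normal variables. The variance $\sigma^2$ is known or has any fixed prior. Write $z_k=(Z_{ik})_{i\le n}$, and let $K^+$ be the number of nonzero columns of $B=(\beta_{jk})$. Throughout,
$$\gamma=n^a,\qquad p=\lfloor n^b\rfloor,\qquad b>a>1,\qquad n\to\infty .$$

**Definition 1.** The posterior is *consistent* if, when the parameters and data are drawn from this model, the posterior probability of the realized value of $K^+$ tends to one in probability. We call $b^*$ the *threshold* if consistency holds for $b>b^*$ and fails for $a<b<b^*$.

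Consistency is equivalent to the existence of an estimator with $P(\hat K=K^+)\to1$. In one direction, $E\,\Pi(K^+=\hat K\mid Y)=P(\hat K=K^+)$. In the other, take the posterior mode.

### 1.2 Organization

Section 2 states the thresholds. Section 3 derives them from separate sufficient and necessary conditions, which are proved in Section 4. Section 5 lists what remains open.

### 1.3 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_s$ for the $L^s$ norm. The entrywise product is $\circ$ and the columnwise tensor product is $\odot$. The letter $C$ denotes a constant and $L$ a constant times a power of $\log n$. Both may change from line to line. "W.h.p." means with probability tending to one, and "w.o.p." means with failure probability smaller than every power of $1/n$.

## 2 Thresholds for the number of factors

### 2.1 Fewer than $n^2$ factors

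**Theorem 2.1.** *Let $1<a<2$. For every $\alpha>0$ and $\kappa\ge0$, the threshold is*
$$
b^*=4a-3+\max\Big\{\frac{2a}{\alpha},\,D(a,\kappa)\Big\},\qquad
D(a,\kappa)=\begin{cases}\dfrac{2(a-1)}{\kappa+1},&\kappa\le1,\\[2mm] a-1,&1\le\kappa\le\frac{a+1}{a-1},\\[1mm] \dfrac{2a}{\kappa+1},&\kappa\ge\frac{a+1}{a-1}.\end{cases}
$$

The fourth cumulant of a loading is proportional to $\theta_k(1-\theta_k)$, so there are two kinds of weak factors. The rarest factor has $\theta_k\asymp\gamma^{-1/\alpha}$ and gives the term $2a/\alpha$. The densest factors have nearly Gaussian loadings. They can be found one by one, which gives the last branch of $D$. They can also be counted together, as the rank of the covariance left after the other factors are removed, which gives the first two branches. This second route separates counting from recovery.

**Corollary 2.2.** *Let $1<a<2$, $\kappa=0$, $\alpha>a/(a-1)$ and $6a-5<b<6a-4$. Then the posterior is consistent. However, no estimator $\hat z_1,\dots,\hat z_K$ satisfies $\min_k|\cos\angle(\hat z_k,z_k)|\to1$ in probability, even after relabelling.*

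### 2.2 Polynomially many factors

**Theorem 2.3.** *Let $a>1$, and let $r$ be the smallest even integer larger than $a+1$. For all $\alpha$ and $\kappa$, the posterior is consistent if $b>1+r(a-1)+2a/\min(\alpha,1)$. Moreover, the threshold is*
$$b^*=1+r(a-1)+\frac{2a}{\alpha}$$
*if $a<3$ and $\alpha\le\kappa+1$, and also if $\alpha\le1$ and $a$ is not an odd integer.*

For the values $\alpha=\kappa=10$ used in [14], the threshold is $4.2a-3$ on $1<a<3$. The threshold diverges as $\alpha\to0$, which is the limit that leads from the CIBP to the IBP.

## 3 Sufficient and necessary conditions

In this section, we state the two halves of the theorems. Their proofs are given in Section 4.

**Proposition 3.1.** *Let $r>a+1$ be an even integer, $v>0$ and $b>1+r(a-1)+2v$. The posterior is consistent in each of the following cases:*

1. *$v>a/\min(\alpha,1)$;*
2. *$r=4$ and $v>a/\min(\alpha,\kappa+1)$;*
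3. *$r=4$, $a<2$, $v>a/\alpha$ and $v>(a-1)/\min(\kappa+1,2)$.*

**Proposition 3.2.** *The posterior is not consistent in any of the following cases:*

1. *$b<4a-3+2a/\alpha$;*
2. *$a<2$ and $b<4a-3+D(a,\kappa)$;*
3. *$\alpha\le1$, $r\ge6$ is even, $r-3<a<r-1$ and $b<1+r(a-1)+2a/\alpha$.*

Theorems 2.1 and 2.3 follow, because
$$D(a,\kappa)=2\min\Big\{\frac a{\kappa+1},\ \frac{a-1}{\min(\kappa+1,2)}\Big\}.$$

## 4 Proofs for Section 3

We rescale so that $\tau=1$, and write $d=r/2$. Let $\phi_j(\theta)$ be the $j$-th cumulant of $\mathrm{Bernoulli}(\theta)$. Then $\phi_1=\theta$ and $\phi_{j+1}=\theta(1-\theta)\phi_j'$. By Rolle's theorem, for $j\ge2$ the polynomial $\phi_j$ has degree $j$ and has $j$ simple zeros in $[0,1]$, including $0$ and $1$. Given $\theta_k$, the $r$-th cumulant of $\beta_{jk}$ is $w_k=(r-1)!!\,\phi_d(\theta_k)$.

We use the following standard facts.

- **Matrix Bernstein inequality** [19]. A sum of independent centred matrices of polynomial size, with norms at most $R$ and matrix variance at most $V$, has norm at most $L(\sqrt V+R)$ w.o.p. We apply it after truncation on w.o.p. events, which changes the means negligibly.
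- **Gaussian matrices** [20]. Let $\Omega$ be $m\times k$ with independent $N(0,1/m)$ entries. With probability at least $1-2e^{-x^2/2}$, $\big||\Omega y|-1\big|\le(\sqrt k+x)/\sqrt m$ for all unit $y$. Also, $\|\Omega A\|\lesssim\|A\|+|A|/\sqrt m$ with probability at least $1-e^{-m}$.
- **Functional inequalities** [3, 12]. A function of a standard Gaussian vector, possibly vector valued, satisfies $\|F-EF\|_s\le C\sqrt s\,\|\nabla F\|_s$ for $s\ge2$. A polynomial of degree $i$ satisfies $\|F\|_s\le s^{i/2}\|F\|_2$ (hypercontractivity). A density proportional to $e^\Phi$ on the unit sphere of $\mathbb R^n$, with spherical Hessian $\|\nabla^2\Phi\|=o(n)$, satisfies a log-Sobolev inequality with constant $O(1/n)$. Such an inequality implies $\|F-EF\|_s\le C\sqrt{s/n}\,\|\nabla F\|_s$ for scalar $F$.

### 4.1 Proof of Proposition 3.1

The expected number of zero columns is $\gamma E(1-\theta_1)^p\lesssim\gamma p^{-\alpha}\to0$, so it suffices to estimate $K$. We condition on $K$, the $\theta_k$ and $\sigma$. W.h.p. they satisfy $\gamma/2\le K\le2\gamma$, $\min_k\theta_k\ge n^{-C}$ and $\sigma\le\log n$.

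The estimator finds the factors in decreasing order of $|w_k|$. After each search it improves the factors already found, so that their errors stay below the next search level. Every step uses fresh data.

Put $q=r-1$ and
$$m=\lfloor n^{1-\delta}\rfloor,\qquad p_0=\lfloor pn^{-\delta}\rfloor,\qquad H=(\gamma/m)^{q/2},\qquad \varepsilon=H\sqrt{\gamma/p_0}.$$
We take $\delta>0$ so small that $K\le m^qn^{-\delta}$ and $\varepsilon\le n^{-v-\delta}$. In particular, $p_0\ge K$.

Let $\bar B=(B,\sigma I_p)$, so that $Y_i=\bar B\zeta_i$ with independent $\zeta_i\sim N(0,I_{K+p})$. A *probe* is a vector $c\in\mathbb R^p$ computed from the data. Its *profile* is the unobserved vector $\bar B^\top c$. We seek probes whose profiles are nearly proportional to the basis vectors $e_k$, $k\le K$. Vectors in $\mathbb R^K$ are padded with zeros when needed.

A *window* consists of $q$ blocks of $m$ unused observations. Let $\Omega_i$ be the matrix whose rows are the vectors $\zeta^\top/\sqrt m$ of block $i$, and set
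$$\nu(y)=\Omega_1y\otimes\cdots\otimes\Omega_qy .$$
This tensor is observed whenever $y$ is a profile. Let $U$ have columns $U_k=\nu(e_k)$, $k\le K$, and let $W=\operatorname{diag}(w_k)$.

We need two bounds on entrywise products:
$$\|G\circ M\|\le\max_kG_{kk}\,\|M\|\quad(G\succeq0),\qquad
\|M_1\circ\cdots\circ M_q\|\le\|M_1\|\|M_2\|\prod_{i\ge3}\max_{k,l}|(M_i)_{kl}|.\tag{4.1}$$
The first is Schur's inequality. The second follows by bounding absolute row and column sums with the Cauchy–Schwarz inequality.

**Lemma 4.1.** *The following hold w.o.p.*

*(a) For fixed matrices $A_i,A_i'$ with bounded norms and at most $K$ columns,*
$$\Big\|\Big(\bigodot_i\Omega_iA_i\Big)^\top\Big(\bigodot_i\Omega_iA_i'\Big)-(A_1^\top A_1')\circ\cdots\circ(A_q^\top A_q')\Big\|=o(1).$$
*In particular, $\|U^\top U-I\|=o(1)$.*

*(b) If $|w_k|\le h$ for $k\notin S$, then uniformly over unit rank-one tensors $x$,*
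$$\sum_{k\notin S}w_k^2\langle U_k,x\rangle^2\le\max_{k\notin S}w_k^2|\langle U_k,x\rangle|+o(h^2).$$

*Proof.* (a) By concatenating columns we may assume $A_i=A_i'$. Put $G_i=A_i^\top A_i$ and $\hat G_i=A_i^\top\Omega_i^\top\Omega_iA_i$. Let $M\succeq0$ be independent of $\Omega_i$ and have bounded diagonal. Then $M\circ\hat G_i$ is the average of $m$ independent matrices $\operatorname{diag}(g)M\operatorname{diag}(g)$ with $g\sim N(0,G_i)$. These are positive semidefinite, have norm at most $L\|M\|$ w.o.p., and have mean $M\circ G_i$ of bounded norm. Hence
$$\|M\circ(\hat G_i-G_i)\|\le L\big(\sqrt{\|M\|/m}+\|M\|/m\big).$$
Starting from the all-ones matrix, we find that an entrywise product of $j$ of the $\hat G_i$ has norm at most $C+LK/m^j$. A product containing some $G_i$ has bounded norm by (4.1). Replacing the $\hat G_i$ by $G_i$ one at a time therefore costs at most $L(1/m+K/m^q)^{1/2}=o(1)$.

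(b) Write $x=x_1\otimes\cdots\otimes x_q$ with unit $x_i$, and put $t_{ki}=\langle\Omega_ie_k,x_i\rangle$. By a union bound, any $j$ of the first $K$ columns of $\Omega_i$ form a matrix of norm at most $1+L\sqrt{j/m}$. Thus the $j$-th largest $t_{ki}^2$ is at most $2/j+L/m$. Let $\mathcal J$ collect, for each $i$, the indices of the $\lceil\sqrt m\rceil$ largest values. By the arithmetic–geometric mean inequality,
$$\sum_{k\notin\mathcal J}\langle U_k,x\rangle^2\le\sum_{\sqrt m<j\le K}(2/j+L/m)^q=o(1).$$
Finally, $\sum_{k\in\mathcal J}|\langle U_k,x\rangle|\le(1+o(1))\sum_{k\in\mathcal J}|t_{k1}t_{k2}|\le1+o(1)$. ∎

We build probes with Good's root-of-unity formula for cumulants [8]. A *batch* consists of $p_0$ groups of $r$ unused variables. If group $l$ consists of $j_1,\dots,j_r$, put $f_l=\sum_{s=1}^re^{2\pi\mathrm is/r}e_{j_s}\in\mathbb C^p$. For a real tensor $\psi$, let $F_l(\psi)=\langle\nu(\bar B^\top f_l),\psi\rangle$, which is observed. Define
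$$c(\psi)=\frac1{rp_0}\operatorname{Re}\sum_{l=1}^{p_0}F_l(\psi)\,\mathbb 1\{|F_l(\psi)|\le(\log n)^{3q}H|\psi|\}\,f_l ,$$
and let $\pi(\psi)$ be its profile. We apply $c$, $\pi$ and $\nu$ to matrices column by column.

**Lemma 4.2.** *Condition on everything except the loadings and errors of the batch, on the w.o.p. event that the first $K$ columns of each $\Omega_i$ have operator norm $O(\sqrt{K/m})$. Then w.o.p.:*

*(a) $\|\pi(\Psi)-WU^\top\Psi\|\le L\varepsilon$ for a fixed $\Psi$ with bounded norm and at most $K$ columns;*

*(b) $|\pi(\psi)-WU^\top\psi|\le L\varepsilon$ for all $\psi$ in a fixed set of $e^{O(m\log n)}$ tensors of norm at most one.*

*Proof.* The vector $y_l=B^\top f_l$ has independent sub-Gaussian coordinates. Their cumulants of order less than $r$ vanish, so $Ey_{lk}^j=0$ for $0<j<r$ and $Ey_{lk}^r=rw_k$. The errors in different blocks are independent and centred. Consequently
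$$E[F_l(\psi)y_l]=rWU^\top\psi .$$
For the same reason, $F_l(\psi)$, viewed as a multilinear form in the vectors $\Omega_i\bar B^\top f_l$, has centred derivatives of every order less than $q$.

A loading is an $O(\log n)$-Lipschitz function of a standard normal variable $g$. Indeed, with $\bar\Phi$ the normal tail function, take
$$\beta=\operatorname{sign}(g)\,\bar\Phi^{-1}\big(\min\{\bar\Phi(|g|)/\theta,1/2\}\big).$$
Where $\beta\ne0$, its derivative is the ratio of the normal hazard rates at $|g|$ and $|\beta|$. The hazard rate at $x\ge0$ is of order $1+x$, and $|g|-|\beta|\le C\log(1/\theta)$, which proves the claim.

Thus the vectors $\Omega_i\bar B^\top f_l$ are $O(\sqrt{K/m}\log n)$-Lipschitz functions of a Gaussian vector. Applying the Gaussian moment inequality $q$ times gives
$$\|F_l(\psi)\|_s\le(C\sqrt s\log n)^qH|\psi|.\tag{4.2}$$
For each fixed $\psi$, the truncation is therefore inactive w.o.p. and has negligible bias. The last $p$ coordinates of $\pi(\psi)$ have norm $\sigma|c(\psi)|\le L\varepsilon|\psi|/\sqrt K$, which is enough for both parts.

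For (a), the summands $y_lF_l(\Psi)$ have norm at most $LKH$ w.o.p. By (4.2) and Cauchy–Schwarz, each has matrix variance at most $LKH^2$. Matrix Bernstein gives the error $LH(\sqrt{K/p_0}+K/p_0)\le L\varepsilon$.

For (b), the truncated summands are sub-Gaussian vectors with constant $LH$. A net of the unit sphere of $\mathbb R^K$ gives the error $L\varepsilon$ with probability at least $1-e^{-K}$. Since $m\log n=o(K)$, a union bound finishes the proof. ∎

**States.** Probes indexed by $S\subset[K]$ are in *state $(\lambda,\mu)$ at level $h$* if:

- $|w_k|\ge h/2$ for $k\in S$, and $|w_k|\le h$ for $k\notin S$;
- up to nonzero scalars, the profiles are the columns of $A=I_S+\Delta$, where $I_S=(e_k)_{k\in S}$ and $\Delta_{kk}=0$;
- $\|\Delta W_S\|\le\lambda h$, and each column of $\Delta W_S$ has norm at most $\mu h$.

The steps below require neither the labels nor the scalars to be known. We always have $h\ge n^{-v}/2$, so $L\varepsilon=o(h)$.

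**Refinement.** Suppose that $\mu\le\lambda\le4$ and that $\mu$ is small. On a fresh window, let $V=\nu(A)$ and $E=(V-U_S)W_S$. Telescoping over the blocks writes $E$ as a sum of $q$ columnwise products. In each of them, one block carries $\Delta W_S$ and the others carry $A$ or $I_S$.

The matrices $A^\top A-I$, $I_S^\top A-I$ and $I_{S^c}^\top A$ have norm $O(\lambda)$ and entries $O(\mu)$. The first two have diagonal entries $O(\mu^2)$. The matrix $W_S\Delta^\top A$ has norm $O(\lambda h)$ and diagonal entries $w_k|\Delta e_k|^2=O(\mu^2h)$.

Apply Lemma 4.1(a). Use the first bound in (4.1) for the Gram matrix of each summand of $E$, and the second for the off-diagonal parts of the other products. This gives
$$\|E\|\le(C\lambda+o(1))h,\qquad \|V^\top V-I\|+\|U_{S^c}^\top V\|+h^{-1}\|E^\top V\|\le C\lambda\mu+o(1).\tag{4.3}$$

Replace the probes by $c(\Psi)$, computed on a fresh batch, with $\Psi=V(V^\top V)^{-1}$. The rows of $WU^\top\Psi$ in $S$ form $W_S-E^\top\Psi$, and the others form $W_{S^c}U_{S^c}^\top\Psi$. By Lemma 4.2(a),
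$$\|\pi(\Psi)-I_SW_S\|\le(C\lambda\mu+o(1))h.$$
Dividing column $k$ by its $k$-th entry shows that the new state is $(\lambda',\lambda')$, with $\lambda'=C\lambda\mu+o(1)$.

**Search.** Fix a sufficiently small constant $s>0$, and suppose that the state is $(s^3,s^3)$. On a fresh window, let $P_\perp$ project onto the orthogonal complement of the columns of $V$. By (4.3),
$$\|WU^\top P_\perp-I_{S^c}W_{S^c}U_{S^c}^\top\|\le Cs^3h.\tag{4.4}$$

Let $\mathcal N$ consist of the $q$-fold tensor products of points in a $\gamma^{-1}$-net of the unit sphere of $\mathbb R^m$. For $x\in\mathcal N$, compute $c(P_\perp x)$ on a fresh batch. Let $\hat f(x)^2$ be the average of $\{c(P_\perp x)^\top Y_i\}^2$ over $\lfloor n^{1-\delta/2}\rfloor$ unused observations. Chi-square tails give $\hat f(x)=(1+o(1))|\pi(P_\perp x)|$ uniformly on $\mathcal N$. Hence, by Lemma 4.2(b),
$$\big|\hat f(x)-|W_{S^c}U_{S^c}^\top x|\big|\le Cs^3h .$$
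For $j\in\{2,4\}$, Lemma 4.1(b) shows that $\hat f(x)\ge(1-js^2)h$ forces $w_k^2|\langle U_k,x\rangle|\ge(1-(2j+1)s^2)h^2$ for some $k\notin S$. For this $k$,
$$|w_k|\ge(1-(j+1)s^2)h,\qquad \min_\pm|x\pm U_k|\le5s.\tag{4.5}$$

Choose any family $X\subset\mathcal N$, viewed as a matrix, such that:

1. $\|X^\top X-I\|\le0.1$;
2. $\hat f(x)\ge(1-4s^2)h$ for all $x\in X$;
3. each $x\in\mathcal N$ with $\hat f(x)\ge(1-2s^2)h$ has $|\langle x,x'\rangle|\ge0.9$ for some $x'\in X$.

Such a family exists: take the net points nearest to $U_k/|U_k|$ for those $k\notin S$ with $|w_k|\ge(1-3s^2)h$. For any such family, (4.5) assigns a factor to each member. The first condition makes this assignment injective. The third, together with $\|U^\top U-I\|=o(1)$, shows that its range contains every $k\notin S$ with $|w_k|>(1-s^2)h$.

Add the probes $c(P_\perp X)$, computed on another fresh batch. By (4.4) and Lemma 4.2(a), their profile matrix has norm at most $1.1h$, and the column assigned to $k$ is within $6sh$ of $\pm w_ke_k$. The enlarged family is thus in state $(4,8s)$ at level $(1-s^2)h$. Three refinements give errors $O(s)$, $O(s^2)$ and $O(s^4)$, and so restore the state $(s^3,s^3)$.

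**Cases 1 and 2.** Start with $S=\emptyset$ and a constant level $h$ that bounds all $|w_k|$. Repeat the search until $h\le n^{-v}$. Then refine $\lceil\log n\rceil$ more times, so that $\|\Delta W_S\|=o(h)$. These $O(\log n)$ steps use $o(n)$ observations and $o(p)$ variables, and all succeed w.o.p.

Since the zeros of $\phi_d$ are simple, the expected number of factors with $|w_k|\le h$ is at most
$$C\gamma\big(h^\alpha+h^{\kappa+1}+h\,\mathbb 1\{r\ge6\}\big).$$
In cases 1 and 2 this tends to zero, so the number of probes equals $K$ w.h.p.

**Case 3.** It remains to count $S^c$. W.h.p. every $\theta_k$ exceeds $h$, so $k\notin S$ implies $\theta_k\ge1-h$. Let $\Theta=\operatorname{diag}(\theta_k)$, $\hat\Sigma=\bar B^\top\bar B/p$ and $R_0=\hat\Sigma-A\Theta_SA^\top$.

Standard bounds for sample covariances give $\|\hat\Sigma-\Theta\|=o(1)$ and $|\hat\Sigma-\Theta|^2\le LK^2/p\le Ln^{3-2a}$ w.h.p. Also, $\theta_k|\Delta e_k|\le\min\{1,h/(1-\theta_k)\}$ for $k\in S$, and
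$$E\sum_{k\le K}\min\{1,h^2/(1-\theta_k)^2\}\le L\gamma h^{\min(\kappa+1,2)}.$$
By the assumption on $v$, the right side is polynomially smaller than $n$. For small $\delta$ we therefore have $K\le m^2n^{-\delta}$ and, w.h.p.,
$$\|R_0-\Theta_{S^c}\|=o(1),\qquad |R_0|^2+\#S^c=o(m).\tag{4.6}$$

We estimate $\theta_S$ iteratively, starting from $\hat\theta=0$. Put $R=\hat\Sigma-A\operatorname{diag}(\hat\theta)A^\top$. On two fresh blocks the matrix $\Omega_1R\Omega_2^\top$ is observed, since $Y_i^\top Y_{i'}/p=\zeta_i^\top\hat\Sigma\zeta_{i'}$. With $A_k$ the $k$-th column of $A$, add to $\hat\theta_k$ the observed quantity
$$y_1^\top Ry_2,\qquad y_i=\Omega_i^\top\Omega_iA_k/|\Omega_iA_k|^2 .$$
The resulting matrix $A\operatorname{diag}(\hat\theta)A^\top$ does not depend on the scaling of the probes.

Given $\Omega_iA_k$, the vector $y_i$ is Gaussian with mean $A_k/|A_k|^2$, and w.o.p. its covariance is at most $2I/m$. Thus the error $g=\theta_S-\hat\theta$ is updated to
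$$g_k'=-\frac{A_k^\top R_0A_k+\sum_{l\ne k}\langle A_k,A_l\rangle^2g_l}{|A_k|^4}+O\Big(\frac{L|RA_k|}{\sqrt m}+\frac{L|R|}{m}\Big).$$
Since $\sum_{l\ne k}\langle A_k,A_l\rangle^2\le\|A^\top A-I\|^2=o(1)$, we obtain
$$|g'|\le C|R_0|+o(|g|),\qquad \max_k|g_k'|\le o(1)\big(1+\max_k|g_k|\big).$$
After $\lceil\log n\rceil$ iterations, $R=\Theta_{S^c}+R'$ with $\|R'\|=o(1)$ and $|R'|^2=o(m)$.

On two further blocks, $\|\Omega_1R'\Omega_2^\top\|=o(1)$. By (4.6), $\Omega_1\Theta_{S^c}\Omega_2^\top$ has exactly $\#S^c$ nonzero singular values, each $1+o(1)$. Hence $K$ is w.h.p. the number of probes plus the number of singular values of $\Omega_1R\Omega_2^\top$ above $1/2$. ∎

### 4.2 Proof of Proposition 3.2

**Reduction.** Let $I\subset[1/p,1]$ be an interval for which the number $N_I$ of frequencies $\theta_k\in I$ has mean bounded away from zero. Add to the model one independent *extra factor*, with frequency drawn from the prior restricted to $I$. By the Mecke formula [11], the augmented model has density $N_I/EN_I$ with respect to the original one. This density is bounded in $L^2$, so a consistent estimator remains consistent in the augmented model. The extra column is nonzero with probability at least $1/2$.

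From a second interval, contained in $[1/4,1]$, select a prescribed number of *background factors*. In each application there are enough of them w.h.p. They are independent and identically distributed, and w.h.p. all their columns are nonzero. Reveal $\sigma$ and the $\theta_k,z_k,\xi_{jk}$ of all factors other than the extra and background ones.

Both intervals will avoid $[0.6,0.7]$. The revealed factors with frequencies in $[0.6,0.7]$ satisfy $\sum_k\xi_{jk}z_kz_k^\top\succeq c_0\gamma I_n$ for all $j$ w.o.p., for some constant $c_0>0$. Hence the data can be generated by rescaling, and adding independent noise of known law to, $p$ independent draws from
$$P_\eta=\text{law of }\ (c_0\gamma)^{-1/2}\sum_{k}\beta_kz_k+N(0,I_n).$$
Here $\eta=(\theta_k,z_k)_k$ lists the background factors and, if present, the extra factor.

Call the extra factor *hidden* if the mixtures of $P_\eta^{\otimes p}$ with and without it have total variation distance $o(1)$. A consistent estimator would distinguish these mixtures, so it suffices to hide the extra factor.

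**Comparing cumulants.** Put $\varrho=n/(2c_0\gamma)$, and fix $J\ge d$ with $p\gamma\varrho^{J+1}\to0$. For a factor $x=(\theta,z)$, let $u=z/\sqrt n$ and
$$T(x)=\big(\phi_j(\theta)u^{\otimes2j}\big)_{j\le J},\qquad T(\eta)=\sum_{x\in\eta}T(x).$$
We call $j$ the *order*. An absent factor is represented by $\theta=0$. The next lemma combines a Hermite expansion with the second moment method, as used for spiked tensors [13, 18], and with second order concentration [4].

**Lemma 4.3.** *Let $t\le1$ and $p\varrho^rt^2=o(n)$. Let $e$ be a symmetric random unit vector satisfying a log-Sobolev inequality with constant $O(1/n)$. Let $\eta=(x_k)$ be a fixed list of $O(\gamma)$ factors, and let $\eta'=(x_k')$ be a list of the same length depending on $e$. Suppose that w.h.p.:*

1. *all $|u_k|$, all $|u_k'|$ and all partial sums $\sum_{k\le l}\{T(x_k')-T(x_k)\}$ are $O(1)$;*
2. *$T(\eta')-T(\eta)=\sum_{i=1}^J\mathcal L_ie^{\otimes2i}+R$, where the $\mathcal L_i$ are fixed linear maps of norm $O(t)$ with values in orders $j\ge d$;*
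3. *$|R_j|\lesssim t/\sqrt n$ for $j\ge d$, and $|R_j|\lesssim\varrho^dt/\sqrt n$ for $j<d$.*

*Then $\|E_eP_{\eta'}^{\otimes p}-P_\eta^{\otimes p}\|_1\to0$.*

*Proof.* We first move the difference between the lists into the noise. Define Hermite tensors by
$$\exp(\langle\zeta,y\rangle-|\zeta|^2/2)=\sum_i\langle H_i(y),\zeta^{\otimes i}\rangle/i!.$$
For a power series $F=\sum_i\langle F_i,\zeta^{\otimes i}\rangle$ with symmetric coefficients, put $F^H=\sum_i\langle F_i,H_i\rangle$. Then $\|F^H\|_2^2=\sum_i i!\,|F_i|^2$. Multiplying the standard normal density by $F^H$ multiplies its moment generating function by $F$. Adding a factor $x$ multiplies that function by
$$f_x=1-\theta+\theta\exp(\varrho\langle u,\zeta\rangle^2),\qquad \log f_x=\sum_j\phi_j(\theta)\varrho^j\langle u,\zeta\rangle^{2j}/j! .$$

Let $Q_l$ be the Taylor polynomial of degree $2J$ of $\prod_{k\le l}f_{x_k'}/f_{x_k}$. By condition 1, its coefficient of degree $2j$ is $O(\varrho^j)$. The series $F=Q_{l-1}f_{x_l'}-Q_lf_{x_l}$ has no terms of degree at most $2J$. Its coefficient of degree $2j>2J$ has norm at most $(C\varrho)^j/(j-J)!$. Hence $\|F^H\|_2\lesssim\varrho^{J+1}$.

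Replace the $x_l'$ by the $x_l$ one at a time, and let $Q$ be the last $Q_l$. It follows that $P_{\eta'}$ is within $O(\gamma\varrho^{J+1})=o(1/p)$ in $L^1$ of the signed measure with factors $\eta$ and noise density multiplied by $Q^H$.

Now $Q$ is the truncated exponential of the cumulant difference. Expanding it gives
$$\|Q^H-1-\ell_e\|_2\lesssim\varrho^dt/\sqrt n,\qquad \ell_e=\sum_{i=1}^{J^2}\Lambda_ie^{\otimes2i},\qquad \|\Lambda_i\|\lesssim\varrho^dt,$$
where the $\Lambda_i$ are fixed linear maps into centred polynomials of bounded degree. By hypercontractivity, $Q^H$ and $1+\ell_e$ lie in $[1/2,3/2]$ w.o.p., and their negative parts are negligible. Their normalized positive parts have squared Hellinger distance $o(1/p)$. We may thus replace $Q^H$ by $1+\ell_e$ in the $p$-fold product.

Convolution contracts the $L^1$ norm. By the second moment method, it remains to prove that
$$E(1+\langle\ell_e,\ell_{e'}\rangle)^p\le1+o(1),\tag{4.7}$$
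where $e'$ is an independent copy of $e$.

Let $G(e)=\langle M,e^{\otimes2i}\rangle$ with $|M|\le1$. Its gradient is odd, and $|\nabla^2G|\le C$ on the unit ball. The Poincaré inequality, applied to each coordinate, gives $E|\nabla G|^2\lesssim1/n$. Since $|\nabla G|$ is Lipschitz, $\|\nabla G\|_s\lesssim\sqrt{s/n}$, and therefore $\|G-EG\|_s\lesssim s/n$. Moreover, $|Ee^{\otimes2i}|^2\le E\langle e,e'\rangle^2\lesssim1/n$. With $\bar\ell=E\ell_e$, each term of
$$\langle\ell_e,\ell_{e'}\rangle=\langle\ell_e-\bar\ell,\ell_{e'}\rangle+\langle\bar\ell,\ell_{e'}-\bar\ell\rangle+\|\bar\ell\|_2^2$$
thus has $L^s$ norm $O(s\varrho^rt^2/n)$. Hence $E\exp(p\langle\ell_e,\ell_{e'}\rangle)\to1$, which proves (4.7). ∎

For $r=4$, the background has to absorb the covariance of the extra factor.

**Lemma 4.4.** *Condition on the frequency $\theta$ of the extra factor and on background frequencies $\theta_1,\dots,\theta_M\in[1/4,1]$, where $n^{1+\delta}\le M\le\min(n^2,\gamma)$. Suppose that $\phi_j(\theta)=O(t)$ and $\phi_j(\theta_k)=O(s)$ for $2\le j\le J$, with*
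$$t\le1,\qquad s\theta\sqrt{n/M}\lesssim tn^{-\delta/2},\qquad p\varrho^4t^2=o(n).$$
*Then the extra factor is hidden.*

*Proof.* Let $Z^\circ$ be the $n\times M$ matrix of background vectors, $z$ the extra vector and $\Theta=\operatorname{diag}(\theta_k)$. In this proof, put
$$W=Z^\circ\Theta Z^{\circ\top}+\theta zz^\top,\qquad y=\sqrt\theta\,W^{-1/2}z,\qquad c=\big(1+\sqrt{1-|y|^2}\big)^{-1},$$
and define $Z$ by
$$Z^\circ=(I-cW^{1/2}yy^\top W^{-1/2})Z.\tag{4.8}$$
Since $2c-c^2|y|^2=1$, we have $Z\Theta Z^\top=W$. So $Z$ alone gives the same covariance as $Z^\circ$ and $z$ together.

*Step 1: the law of $y$ given $Z$.* In the polar coordinates $Z\Theta^{1/2}=W^{1/2}O$, Lebesgue measure is proportional to $(\det W)^{(M-n-1)/2}dW\,dO$. For fixed $z$, the map $Z^\circ\mapsto Z$ translates the first coordinate and rotates the second. Also, $\det(W-\theta zz^\top)=(1-|y|^2)\det W$. With respect to the standard Gaussian law of $Z$ and Lebesgue measure in $y$, the pair $(Z,y)$ therefore has density proportional to
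$$(\det W)^{1/2}(1-|y|^2)^{(M-n-1)/2}\exp\Phi,\tag{4.9}$$
where, with $N=W^{-1/2}ZZ^\top W^{-1/2}$,
$$\Phi=-\frac{y^\top Wy}{2\theta}+c\,y^\top NWy-\frac{c^2}2(y^\top Wy)(y^\top Ny).$$

Let $\omega=n^{-\delta/4}$, and let $\mathcal G$ be the set where $ZZ^\top/M$ and $W/\operatorname{tr}\Theta$ are within $\omega$ of $I$ in operator norm. By concentration for $Z^\circ$ and (4.8), w.h.p. both deviations are below $\omega/2$ and $|y|^2\le16\theta n/M$.

Fix such $Z$ and $|y|$, and let $e=y/|y|$. Then $\Phi$ is a combination, with coefficients $O(n)$, of quadratic forms $e^\top(I+O(\omega))e$ and one product of two such forms. Its spherical Hessian is $O(\omega n)$. Thus $e$ is symmetric and satisfies the log-Sobolev inequality. In particular,
$$E[yy^\top\mid Z,|y|]\preceq C(\theta/M)I.\tag{4.10}$$

*Step 2: the law of $Z$.* Let $\mathcal R(Z)$ be the integral of the joint density over $|y|^2\le16\theta n/M$. On $\mathcal G$, differentials satisfy $|dW|\lesssim\sqrt M\,|dZ|$ and $|dN|\lesssim|dZ|/\sqrt M$. Every term of $d\Phi$ therefore has the form $g\,y^\top Fy$, where $0\le g\le C$, the matrix $F$ does not depend on $y$, and $|F|\lesssim\sqrt M\,|dZ|/\theta$. By (4.10), its conditional mean is $O(\sqrt{n/M}\,|dZ|)$. The differential of $\log\det W$ obeys the same bound. Hence $|\nabla\log\mathcal R|\lesssim\sqrt{n/M}$ on $\mathcal G$.

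Take a cutoff $0\le\chi\le1$ supported on $\mathcal G$, equal to one where both deviations are below $\omega/2$, with $|\nabla\chi|\lesssim1/(\omega\sqrt M)$. Under the Gaussian law, $E\chi^2\mathcal R\to1$, and the Poincaré inequality gives
$$\operatorname{Var}(\chi\sqrt{\mathcal R})\lesssim n/M+1/(\omega^2M)\to0.$$
So the law of $Z$ is within $o(1)$ of the standard Gaussian law in total variation.

*Step 3: the cumulants.* Condition on $Z$ and $|y|$. Let $\eta$ be the background $Z$, and let $\eta'$ be the background $Z^\circ$ together with the extra factor. Put $e_\pm=(W/\operatorname{tr}\Theta)^{\pm1/2}e$ and $\lambda=c|y|^2\lesssim\theta n/M$. By (4.8), $u_k^\circ=u_k-\lambda\langle e_-,u_k\rangle e_+$. The extra vector $u$ is a bounded fixed multiple of $e_+$.

The difference in order one is zero. In order $j\ge2$, the extra factor contributes a linear function of $e^{\otimes2j}$ of norm $O(t)$. The background contributes the symmetrization of
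$$\sum_{i=1}^{2j}\binom{2j}i(-\lambda)^i\,e_+^{\otimes i}\otimes\sum_k\phi_j(\theta_k)\langle e_-,u_k\rangle^iu_k^{\otimes(2j-i)}.\tag{4.11}$$

Let $U^{(i)}$ have columns $u_k^{\otimes i}$. By Step 2, the $u_k$ may be treated as independent Gaussian vectors. Since $E\langle F,u_k^{\otimes3}\rangle^2\lesssim|F|^2/n^2$ and $M\le n^2$, matrix Bernstein and (4.1) give, w.h.p.,
$$\|U^{(i)}\|\lesssim\sqrt{M/n}\quad(i\ge1),\qquad \|U^{(i)}\|\le L\quad(i\ge3).$$

The term $i=1$ of (4.11) is linear in $e^{\otimes2}$, with norm at most $L\lambda s\sqrt{M/n}\lesssim t$. By concentration of $e$, $\max_k|\langle e_-,u_k\rangle|\le L/\sqrt n$ w.o.p. So each term with $i\ge2$ is at most
$$L\lambda^2sMn^{-3/2}\lesssim t/\sqrt n,$$
using the bound on $U^{(2j-2)}$ for $i=2$ and the triangle inequality for $i\ge3$. Finally, for every $j\ge1$, the same operator bounds show that the partial sums of (4.11) over $k$ are $O(\lambda M/n)=O(1)$. Lemma 4.3 applies, and Step 2 completes the proof. ∎

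**Case 1.** Take $t=\max(\gamma^{-1/\alpha},1/p)$ and $I=[t,2t]$. Use $M=\lceil n^{1+\delta}\rceil$ background factors from $[1/4,1/2]$, with $\delta$ small. Lemma 4.4 applies with $s=1$.

**Case 2.** Choose $0<v<D(a,\kappa)/2$ with $b<4a-3+2v$. Put $t=n^{-v}$ and $I=[1-t,1]$. Then $p\varrho^4t^2=o(n)$ and $EN_I\asymp\gamma t^{\kappa+1}\to\infty$.

If $\kappa\ge1$, then $v<(a-1)/2$. Use $M\asymp\gamma$ background factors from $[1/4,1/2]$, with $s=1$.

If $\kappa<1$, then $\gamma t^{\kappa+1}\ge n^{1+2\delta}$ for small $\delta$. Use $M=\lceil n^{1+\delta}\rceil$ background factors from $[1-2t,1-t)$, with $s=t$. Lemma 4.4 applies in both situations.

**Case 3.** Take $t$ and $I$ as in case 1. Then $t\le1/\gamma$ and $p\varrho^rt^2=o(n)$. Choose $\delta$ with $\gamma\ge n^{r-3+4\delta}$. The background consists of a large constant number $S$ of groups, each with $M\asymp\gamma$ factors from $[1/4,1/2]$.

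Condition on the frequency and length of the extra factor, with $|z|\le2\sqrt n$. Its direction $e$ is uniform, and its cumulant vector $h$ is linear in $(e^{\otimes2j})_j$ with norm $O(t)$. We move the groups in turn to cancel the orders $j<d$ of $h$.

Let $\mathcal F$ consist of the functions $\sum_{j\le J}\phi_j(\theta)f_j(z)$, where the $f_j$ are centred polynomials of degree at most $r-2$. Its norm is given by $\|f\|_{\mathcal F}^2=E|\nabla_zf|^2$, under the law of a background factor.

For a family $\lambda=(\lambda_j)$ of symmetric tensors, split $\langle\lambda,T(x)\rangle$ by Hermite degree in $z$. Let $f_\lambda^-\in\mathcal F$ collect degrees $2$ to $r-2$, and let $f_\lambda^+$ collect degrees at least $r$. Taking a trace increases a Frobenius norm by at most $\sqrt n$, so the component of degree $2i$ has $L^2$ norm $O(n^{-i}|\lambda|)$. Also, $|H_i(z)|\lesssim n^{i/2}$ for $|z|\le3\sqrt n$. On this ball, for $f\in\mathcal F$ and $i=1,2$, we therefore have
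$$|\nabla^if|^2\lesssim n^{r-2-i}\|f\|_{\mathcal F}^2,\qquad |\nabla^if_\lambda^+|^2\lesssim n^{-i}|\lambda|^2.\tag{4.12}$$
Moreover, $E|\nabla f_\lambda^+|^2\lesssim n^{-r}|\lambda|^2$ and $\|f_\lambda^-\|_{\mathcal F}\lesssim|\lambda|$.

For group $s$, define a self-adjoint operator on $\mathcal F$ by $\langle\Gamma_sf,f\rangle=M^{-1}\sum_k|\nabla f(x_k)|^2$. By matrix Bernstein and $n^{r-3+4\delta}\le\gamma\le n^{r-1}$, w.h.p. every group satisfies
$$\max_k|z_k|^2\le2n,\qquad \|\Gamma_s-I\|\le n^{-\delta},\qquad \sum_k|\nabla f_\lambda^+(x_k)|^2\le L|\lambda|^2/n\ \text{ for all }\lambda.\tag{4.13}$$
This event does not involve $h$.

The $\phi_j$ are linearly independent, so their span contains functions $\phi_j^*$ with $E\phi_j^*\phi_i=\mathbb 1\{i=j\}$. Put
$$g_1=-\sum_{j<d}\phi_j^*(\theta)\frac{n^j\langle h_j,H_{2j}(z)\rangle}{2j\,(2j)!}.$$
Then $\|g_1\|_{\mathcal F}\lesssim n^{d-1}|h|$ and $\langle g_1,f_\lambda^-\rangle=-\sum_{j<d}\langle\lambda_j,h_j\rangle$.

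Given $g_s$, move each $z_k$ in group $s$ by $\Delta_k=\chi(z_k)\nabla g_s(x_k)/M$. Here $\chi$ is a smooth cutoff that equals one for $|z|^2\le2n$, vanishes for $|z|^2\ge4n$ and has gradient $O(n^{-1/2})$. If $\|g_s\|_{\mathcal F}>\|g_1\|_{\mathcal F}$, make no move. Define the remaining discrepancy $g_{s+1}\in\mathcal F$ by
$$\langle g_{s+1},f\rangle=\langle g_s,f\rangle-\sum_k\{f(\theta_k,z_k+\Delta_k)-f(\theta_k,z_k)\}.$$

These moves hardly change the law of the background. If $X$ is a smooth compactly supported field with $\|\nabla X\|\le1/2$, the Kullback–Leibler divergence of $z+X(z)$ from a standard Gaussian $z$ is
$$E\{|X|^2/2+\operatorname{tr}\nabla X-\log\det(I+\nabla X)\}\le E(|X|^2+|\nabla X|^2).$$
By (4.12), this applies to our moves. Given $h$ and the earlier groups, the divergence for group $s$ is $O(\|g_1\|_{\mathcal F}^2/M)=O(t^2n^{r-2}/\gamma)=o(1)$. So the moved background and the extra factor, listed as $\eta'$, have the required joint law up to $o(1)$ in total variation. The unmoved background $\eta$ is independent of $e$.

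On the event (4.13), $\sum_k|\Delta_k|^2\le2\|g_s\|_{\mathcal F}^2/M$. Taylor's formula and (4.12) give, inductively,
$$g_{s+1}=(I-\Gamma_s)g_s+O(t\|g_s\|_{\mathcal F}).$$
Thus the norms decrease by a factor $O(n^{-\delta})$ at each step, and each $g_s$ is a linear function of $h$ up to $O(t\|g_1\|_{\mathcal F})$. Summing over the groups,
$$\langle\lambda,T(\eta')-T(\eta)\rangle=\sum_{j\ge d}\langle\lambda_j,h_j\rangle-\langle g_{S+1},f_\lambda^-\rangle+\sum_k\{f_\lambda^+(\theta_k,z_k+\Delta_k)-f_\lambda^+(\theta_k,z_k)\}.$$
For large $S$, the middle term is $O(\varrho^dtn^{-1/2}|\lambda|)$. The last term vanishes in orders $j<d$. By (4.12) and (4.13), it is a linear function of $h$ of norm at most $L\sqrt{n^{r-3}/\gamma}\,|\lambda|\le|\lambda|$, plus an error $O(t^2|\lambda|)$.

Finally, $\sum_k|\Delta_k|/\sqrt n\lesssim tn^{(r-3)/2}\le1$, so the partial sums are bounded. Lemma 4.3, applied conditionally on $\eta$, shows that the extra factor is hidden. ∎

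### 4.3 Proof of Corollary 2.2

Theorem 2.1 gives $b^*=6a-5$, which proves consistency.

W.h.p. the two largest frequencies, say $\theta_1$ and $\theta_2$, exceed $1-t_0$, where $t_0=(\log n)/\gamma$. Define $z_1',z_2'$ by
$$\sqrt{\theta_1}z_1'=\frac{\sqrt{\theta_1}z_1+\sqrt{\theta_2}z_2}{\sqrt2},\qquad \sqrt{\theta_2}z_2'=\frac{\sqrt{\theta_1}z_1-\sqrt{\theta_2}z_2}{\sqrt2}.$$
The laws of the two pairs differ by $O(t_0\sqrt n)=o(1)$ in total variation. The pairs have equal cumulants in order one, and their other cumulants differ by $O(t_0)$. Since $b<6a-4$, we have $p\varrho^4t_0^2\to0$.

Extract Gaussian noise as in Section 4.2, and apply Lemma 4.3 with $\mathcal L_i=0$ and $t=t_0\sqrt n$. The data laws under the two pairs differ by $o(1)$. A consistent estimator of all the vectors would therefore match both configurations at once. This is impossible, because $z_1$ has absolute cosine at most $1/\sqrt2+o(1)$ with every vector of the second configuration. ∎

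## 5 Conclusion

We showed that the CIBP posterior can count polynomially more factors than there are observations, and we found the number of variables that this requires. For $1<a<2$ the exponent is determined for all hyperparameters. It depends on the prior only through the tails of the feature frequencies at zero and one.

The results hold in probability under the prior, and the estimator used in the proof requires an exhaustive search. We have not treated the critical case $b=b^*$, the threshold for $a\ge2$ outside the range of Theorem 2.3, or the cost of computing the posterior.
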